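# A CORRECTED MINIMUM-ENTROPY ESTIMATOR AND THE LARGE-DEVIATION PRICE OF AN UNKNOWN ERROR DENSITY IN RANDOM-DESIGN REGRESSION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study regression with a compact parameter set, a random design of known distribution, and i.i.d. errors of unknown density, either the errors or the design being symmetric. Estimators are compared through the exponential rate of the probability of an error larger than a given $\delta$. For a scalar function of the parameters, a corrected minimum-entropy estimator attains, for all error densities at once, the best rate available when the density is known, provided that differences of model responses have a nonnegative cosine transform. For the model $y=\theta\xi+\epsilon$ on an interval this condition is also necessary, so that no estimator of a centre of symmetry has the property. In the linear model with Gaussian design and convex parameter set, the best rate is attained for the whole parameter vector. If the rate is prescribed instead of $\delta$ in that model, the worst-case price of not knowing the density is exactly a factor $\sqrt2$ on the radius.

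*Key words and phrases.* Adaptive estimation, entropy, regression, large deviations, Brascamp–Lieb inequality.

## 1. INTRODUCTION

Let the observations be generated by
$$y_i=\eta(\bar\theta,\xi_i)+\epsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$
Here $\bar\theta$ is an unknown point of a compact set $\Theta\subset\mathbb R^p$, the $\xi_i$ are i.i.d. with a known distribution $\mu$ on a closed set $\mathcal X\subset\mathbb R^q$, and $\eta$ is continuous on $\Theta\times\mathcal X$. The errors are i.i.d., independent of the design, with an unknown density $f$. We write $P_{\theta,f}$ for the law of one pair $(y,\xi)$, $e_i(\theta)=y_i-\eta(\theta,\xi_i)$ for the residuals, and
$$\Delta_{\theta\theta'}=\eta(\theta,\xi)-\eta(\theta',\xi),\qquad \chi_{\theta\theta'}(\omega)=\mathbb E\cos(\omega\Delta_{\theta\theta'}).$$
The density $f$ ranges over a class $\mathcal F$, in one of two settings:

- **(S1)** $\mathcal F$ is the set of all even densities.
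- **(S2)** Every $\Delta_{\theta\theta'}$ has a symmetric distribution, and $\mathcal F$ is the set of all densities.

Nothing is assumed about the smoothness or the tails of $f$.

The target is $\kappa(\bar\theta)$, with $\kappa:\Theta\to\mathbb R^d$ continuous. The quality of a sequence of estimators $\hat\kappa$ is measured by its *error exponent*
$$\mathcal E(\hat\kappa;f,\delta)=-\limsup_{n\to\infty}\frac1n\log\sup_{\theta\in\Theta}P^n_{\theta,f}\{\|\hat\kappa-\kappa(\theta)\|>\delta\}, \tag{1.2}$$
where the norm is Euclidean. Let $\nu_f$ be the probability measure whose density is the squared modulus of the unitary Fourier transform of $\sqrt f$. For $0<2\delta<\operatorname{diam}\kappa(\Theta)$, define
$$E_f(\delta)=\inf\Big\{-\log\int\chi_{\theta\theta'}\,d\nu_f\Big\},\qquad E^\circ_f(\delta)=\inf\Big\{-\log\int|\chi_{\theta\theta'}|\,d\nu_f\Big\}, \tag{1.3}$$
both infima being over the pairs with $\|\kappa(\theta)-\kappa(\theta')\|>2\delta$. The first quantity is Chernoff's two-point bound [5]: no estimator has a larger exponent, even if it is allowed to use $f$ (Corollary 4.2).

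Pronzato and Thierry [13] proposed to minimise the entropy of a symmetrised kernel estimate of the density of the residuals. Their stated aim, which they called blind efficiency, was an estimator that behaves asymptotically as if $f$ were known. At the scale of the central limit theorem this is Stein's problem of adaptation [16], solved by Stone [17] and Bickel [3]; see [18] for the connection with entropy. We pose the problem at the scale (1.2), and call $\hat\kappa$ *blindly efficient at $\delta$* if
$$\mathcal E(\hat\kappa;f,\delta)=E_f(\delta)\quad\text{for every }f\in\mathcal F.$$
The answer turns out to depend on the design. We prove the following.

1. For $d=1$, one estimator has exponent at least $E^\circ_f(\delta)$ for every $f\in\mathcal F$. It is therefore blindly efficient when all the $\chi_{\theta\theta'}$ are nonnegative (Theorem 5.3).
2. For $\eta=\theta\xi$, $\kappa(\theta)=\theta$ and $\Theta$ an interval, a blindly efficient estimator exists *if and only if* $\mathbb E\cos(\omega\xi)\ge0$ for all $\omega$ (Theorem 5.4). In particular, Stone's theorem on the centre of symmetry has no analogue at this scale.
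3. For $\eta=\theta^\top\xi$, $\Theta$ convex and $\xi$ standard Gaussian, or a scale mixture of such vectors, there is a blindly efficient estimator of the whole vector $\theta$, for any $p$ (Theorem 5.7).
4. In the Gaussian case of item 3, prescribe the exponent and ask for the smallest radius. Then $\sqrt2$ is the infimum of the factors by which one estimator can exceed the known-density radius for all $f$ (Theorem 5.8).

Large deviations of estimators in parametric models have been studied since Bahadur [1]; see [12, 15] for location and [14] for a general minimax theory. For unknown $f$, the closest results that we know are the following. Gupta, Lee and Price [10] estimate a centre of symmetry at confidence level $1-e^{-nr}$. Their bound is in terms of a smoothed Fisher information, with a factor $1+r^{1/13}$, and is designed for small $r$. Compton and Valiant [7] for location, and Compton and Schramm [6] for linear regression, reach the two-point bound up to logarithmic factors for mixtures of symmetric log-concave densities. These are finite-sample results, whereas ours are asymptotic for each fixed $f$. On the other hand, ours give exact constants at every exponential confidence level, with no restriction on the shape of $f$.

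We now define the estimator. Let $K$ be an even positive density with $|(\log K)'|\le1$, for instance the logistic density. Given a bandwidth $h=h_n$ and a period $L=L_n$, put
$$K_n(x)=\frac1h\sum_{j\in\mathbb Z}K\Big(\frac{x+jL}{h}\Big),\qquad \hat f_\theta(x)=\frac1n\sum_{i=1}^nK_n\big(x-e_i(\theta)\big).$$
These are densities on the circle $\mathbb T=\mathbb R/L\mathbb Z$. Under (S1) we symmetrise $\hat f_\theta$, as in [13]. Let $\mathcal G_n$ be the set of densities $g$ on $\mathbb T$ such that $\log g$ is Lipschitz with constant $1/h$, with $g$ even under (S1). It contains $\hat f_\theta$, and also $f_n=f*K_n$ for every $f\in\mathcal F$. With $D$ the Kullback–Leibler divergence and $\operatorname{ent}$ the entropy, set
$$J(\theta,g)=-\int_{\mathbb T}\hat f_\theta\log g=\operatorname{ent}(\hat f_\theta)+D(\hat f_\theta\|g),\qquad g\in\mathcal G_n. \tag{1.4}$$
Given a *reward* $R(g)\in[0,\infty)$ and a *radius* $a(g)\in(0,\infty]$, the estimator $\hat\kappa$ maximises, over $c$ in the convex hull of $\kappa(\Theta)$,
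$$\Psi(c)=\inf\{J(\theta,g)-R(g):\ \theta\in\Theta,\ g\in\mathcal G_n,\ \|\kappa(\theta)-c\|>a(g)\}, \tag{1.5}$$
with $\inf\emptyset=+\infty$. Since $\Psi$ is jointly upper semicontinuous in $c$ and the data, a Borel maximiser exists. When $a\equiv\delta$, the rule selects the ball of radius $\delta$ outside which the smallest value of the *corrected entropy*
$$\operatorname{ent}(\hat f_\theta)-\sup_{g\in\mathcal G_n}\{R(g)-D(\hat f_\theta\|g)\}$$
is as large as possible. For $R=0$ the correction vanishes, leaving a periodic version of the criterion of [13].

Several ingredients have a history. Minimum-entropy rules attain optimal exponents in universal coding [8]. Rewarding each hypothesis by its own optimal exponent is the competitive minimax principle of Feder and Merhav [9]. Estimators tuned to a prescribed $\delta$ appear in Huber [11]. What is added here is the determination of when this programme succeeds for an unrestricted error density, and of what is lost at a prescribed confidence level.

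Section 2 deals with the choice of $h$ and $L$, and Section 3 gives examples. Section 4 collects properties of Hellinger affinities in the model (1.1). The theorems are proved in Section 5, and Section 6 lists open questions.

## 2. CHOICE OF THE BANDWIDTH AND OF THE PERIOD

Define
$$m_n(\xi)=\frac1{h_n}\min\Big\{L_n,\ \sup_{\|\theta-\theta'\|\le1/n}|\eta(\theta,\xi)-\eta(\theta',\xi)|\Big\}.$$
We assume throughout that
$$h_n\to0,\qquad L_n\to\infty,\qquad \frac{L_n}{nh_n}\to0,\qquad \mathbb E\,e^{s\,m_n(\xi)}\to1\ \text{ for all }s>0. \tag{2.1}$$
These conditions do not involve $f$, and they can always be met. Indeed, for fixed $h$ and $L$ the function $m_n$ tends to zero boundedly, so it suffices to let $h_n$ and $L_n$ vary slowly enough.

Suppose that $\eta(\cdot,\xi)$ is Lipschitz with a constant $b(\xi)$ such that $\mathbb Ee^{s_0b(\xi)}<\infty$ for some $s_0>0$. Then $m_n\le b/(nh_n)$, and the last condition follows from the others. This covers linear models with bounded or Gaussian designs, where one may take $h_n=n^{-1/2}$ and $L_n=n^{1/4}$.

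## 3. EXAMPLES

**3.1. Example 1.** Take $\eta=\theta^\top\xi$ with $\xi\sim\mathcal N(0,I_p)$, $\kappa(\theta)=\theta$, and $\Theta$ convex with diameter larger than $2\delta$. With $Z$ a standard normal variable, (4.1) and (4.4) below give
$$E_f(\delta)=-\log\mathbb E\int\sqrt{f(x)f(x+2\delta Z)}\,dx .$$
For $\mathcal N(0,\sigma^2)$ errors this equals $\frac12\log(1+\delta^2/\sigma^2)$. For errors uniform on $[-b,b]$ it equals $-\log\mathbb E(1-\delta|Z|/b)_+$, which is of order $\delta$ rather than $\delta^2$ for small $\delta$. The estimator of Theorem 5.7 attains both values, and the corresponding one for any skewed, multimodal or heavy-tailed density.

**3.2. Example 2.** Take $\eta=\exp(-\theta\xi)$, the first example of [13], with $\xi$ drawn from finitely many positive values and symmetric errors. For $\theta\ne\theta'$, $\chi_{\theta\theta'}$ is a finite sum of cosines with nonzero frequencies, so it takes negative values.

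Now move half of the design weight to $\xi=0$, where the response does not depend on $\theta$. Then $\chi_{\theta\theta'}\ge\frac12-\frac12=0$, and blind efficiency holds for the new design. The same device works in any model that has such a calibration point.

**3.3. Example 3.** In the model $y=\theta\xi+\epsilon$ with symmetric errors, blind efficiency is possible when $\xi$ has a centred normal, Laplace, Student or symmetric triangular distribution, or an exponential one. It is impossible when $\xi\equiv1$, or when $\xi$ is uniform on $[-1,1]$ or on $\{-1,1\}$. Replacing this binary input by one that takes the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$ gives $\mathbb E\cos(\omega\xi)=\cos^2(\omega/2)$, and blind efficiency becomes possible.

## 4. SOME PROPERTIES OF THE AFFINITIES

All impossibility results rest on the usual change of measure.

**Lemma 4.1.** *Let $\|\kappa(\theta)-\kappa(\theta')\|>\delta+\delta'$, let $f,g$ be densities, and let $Q$ be any law for $(y,\xi)$. Every sequence of estimators satisfies at least one of*
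$$\mathcal E(\hat\kappa;f,\delta)\le D(Q\|P_{\theta,f}),\qquad \mathcal E(\hat\kappa;g,\delta')\le D(Q\|P_{\theta',g}).$$

*Proof.* The events $\{\|\hat\kappa-\kappa(\theta)\|>\delta\}$ and $\{\|\hat\kappa-\kappa(\theta')\|>\delta'\}$ cover the sample space. One of them, say the first, has $Q^n$-probability at least $1/2$ for infinitely many $n$. Suppose that $D_0=D(Q\|P_{\theta,f})$ is finite, and let $\beta>0$. By the law of large numbers, $dQ^n/dP^n_{\theta,f}\le e^{n(D_0+\beta)}$ with $Q^n$-probability tending to one. So the event has $P^n_{\theta,f}$-probability at least $e^{-n(D_0+\beta)}/4$ for infinitely many $n$. $\square$

The Hellinger affinity between $P_{\theta,f}$ and $P_{\theta',g}$ is
$$\rho_{\theta\theta'}(f,g)=\mathbb E\int\sqrt{f(x)g(x+\Delta_{\theta\theta'})}\,dx=\int\chi_{\theta\theta'}\,\overline{\widehat{\sqrt f}}\;\widehat{\sqrt g}\,d\omega,\qquad f,g\in\mathcal F, \tag{4.1}$$
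where hats denote Fourier transforms. This is Plancherel's formula. The sine part vanishes by parity under (S1), and by the symmetry of $\Delta_{\theta\theta'}$ under (S2).

For densities in $\mathcal G_n$ the same formula holds with Fourier series. The measure $\nu_g$ is then a probability on $(2\pi/L)\mathbb Z$, and (1.3) defines $E_g(\delta)$ and $E^\circ_g(\delta)$. Both lie in $[0,L/(4h)]$, because $g(x+s)\ge e^{-L/(2h)}g(x)$ for all $x$ and $s$.

Let $P,P'$ have densities $p,p'$ and affinity $\rho>0$. Their *geometric mean* $Q$ has density $\sqrt{pp'}/\rho$. Since $\sqrt{pp'}\,|\log(p'/p)|\le p+p'$, the function $\log(p'/p)$ is $Q$-integrable, and
$$D(Q\|P)+D(Q\|P')=-2\log\rho,\qquad D(Q\|P)-D(Q\|P')=\int\log\frac{p'}p\,dQ. \tag{4.2}$$

**Corollary 4.2.** *For $f\in\mathcal F$, every sequence of estimators satisfies $\mathcal E(\hat\kappa;f,\delta)\le E_f(\delta)$.*

*Proof.* Take a pair as in (1.3) with $\rho=\rho_{\theta\theta'}(f,f)>0$, and let $Q$ be the geometric mean of $P_{\theta,f}$ and $P_{\theta',f}$. The last integral in (4.2) is proportional to
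$$\mathbb E\int\sqrt{f(x)f(x+\Delta)}\,\log\frac{f(x+\Delta)}{f(x)}\,dx .$$
Its sign is reversed by $x\mapsto-x-\Delta$ under (S1), and by $(x,\Delta)\mapsto(x+\Delta,-\Delta)$ under (S2). It is therefore zero, and both divergences equal $-\log\rho$. Apply Lemma 4.1 and (4.1). $\square$

The next lemma shows that smoothing and periodisation cost nothing in the limit.

**Lemma 4.3.** *For $f\in\mathcal F$, $\nu_{f_n}\to\nu_f$ weakly and $E^\circ_{f_n}(\delta)\to E^\circ_f(\delta)$.*

*Proof.* Let $\tilde f_n$ be the restriction of $f_n$ to $[-L/2,L/2)$, viewed as a density on $\mathbb R$. On that interval it dominates $f*h^{-1}K(\cdot/h)$, which tends to $f$ in $L^1$. Hence $\tilde f_n\to f$ in $L^1$, and the square roots converge in $L^2$.

The characteristic function of $\nu_{f_n}$ at $s$ is $\int_{\mathbb T}\sqrt{f_n(x)f_n(x+s)}\,dx$. It differs from $\int_{\mathbb R}\sqrt{\tilde f_n(x)\tilde f_n(x+s)}\,dx$ by at most the square root of the mass of $\tilde f_n$ within $|s|$ of $\pm L/2$, which tends to zero. So it converges to the characteristic function of $\nu_f$.

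Finally, $\sup_{\theta,\theta'}|\Delta_{\theta\theta'}|$ is finite for each $\xi$, so the functions $|\chi_{\theta\theta'}|\le1$ are equicontinuous. Their integrals therefore converge uniformly in $(\theta,\theta')$. $\square$

For the rest of this section,
$$\eta(\theta,\xi)=\theta^\top\xi,\qquad \xi=SZ,\qquad Z\sim\mathcal N(0,I_p),\qquad S>0\text{ independent of }Z. \tag{4.3}$$
This is a case of (S2). Let $T_v$ denote convolution with $\mathcal N(0,v)$. For a density $g$ on $\mathbb R$ or on $\mathbb T$, put
$$B_g(\delta)=-\log\mathbb E\int e^{-2S^2\delta^2\omega^2}\nu_g(d\omega)=-\log\mathbb E\,\big\|T_{2S^2\delta^2}\sqrt g\big\|_2^2 .$$
This function is continuous and nondecreasing, with $B_g(0)=0$. For a density on $\mathbb R$ it increases strictly to infinity. Moreover $-\log\rho_{\theta\theta'}(f,f)=B_f(\|\theta-\theta'\|/2)$. Hence, if $\kappa(\theta)=\theta$ and $\Theta$ is convex with diameter larger than $2\delta$,
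$$E_f(\delta)=B_f(\delta). \tag{4.4}$$

When $p>1$, a set of diameter $2\delta$ need not fit in a ball of radius $\delta$. Pairwise affinities are then not enough, and we need an inequality for several points.

We use the geometric Brascamp–Lieb inequality [2, 4] in the following form. If $W$ is a standard Gaussian vector, the $u_j$ are unit vectors, $c_j>0$ and $\sum c_ju_ju_j^\top\preceq I$, then for nonnegative measurable functions $H_j$,
$$\mathbb E\prod_jH_j(u_j^\top W)^{c_j}\le\prod_j\big(\mathbb EH_j(W_1)\big)^{c_j}. \tag{4.5}$$
When $\sum c_ju_ju_j^\top=I$, this is Ball's statement applied to $H_j$ times the normal density. The general case follows by completing the decomposition of $I$ and using constant functions for the added terms.

**Lemma 4.4.** *Assume (4.3). Let $\theta_j=c+s_jv_j$, with $s_j>0$ and unit vectors $v_j$ such that $\sum\alpha_jv_j=0$ for some $\alpha_j>0$. Put*
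$$\tau=\frac{\sum\alpha_js_j}{\sum\alpha_j/s_j},\qquad \lambda_j=\frac{\alpha_j(s_j^2+\tau)}{s_jN},\qquad N=2\sum\alpha_js_j .$$
*Then $\sum\lambda_j=1$, and for any densities $g_j$ on $\mathbb T$,*
$$\mathbb E\int_{\mathbb T}\prod_jg_j(y-\theta_j^\top\xi)^{\lambda_j}\,dy\le\exp\Big\{-\sum_j\lambda_jB_{g_j}\Big(\sqrt{(s_j^2+\tau)/2}\Big)\Big\}.$$

*Proof.* The identity $\sum\lambda_j=1$ follows from the definition of $\tau$. Suppose first that $S=1$. Let $W=(Z,Z_0)$, with $Z_0$ an independent standard normal variable, and let $w_j=(s_jv_j,\sqrt\tau)\in\mathbb R^{p+1}$. Translating $y$ by $c^\top Z-\sqrt\tau Z_0$ shows that the left-hand side equals
$$\int_{\mathbb T}\mathbb E\prod_jg_j(y-w_j^\top W)^{\lambda_j}\,dy .$$
Since $\lambda_j/\|w_j\|^2=\alpha_j/(s_jN)$ and $\sum\alpha_jv_j=0$,
$$\sum_j\lambda_j\frac{w_jw_j^\top}{\|w_j\|^2}=\begin{pmatrix}N^{-1}\sum\alpha_js_jv_jv_j^\top&0\\0&1/2\end{pmatrix}.$$
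The upper block is nonnegative-definite with trace $1/2$, so this matrix is $\preceq I/2$. For fixed $y$, apply (4.5) with $u_j=w_j/\|w_j\|$, $c_j=2\lambda_j$ and $H_j(t)=\sqrt{g_j(y-\|w_j\|t)}$. Then apply Hölder's inequality in $y$. This gives the bound
$$\int_{\mathbb T}\prod_j\big(T_{s_j^2+\tau}\sqrt{g_j}\big)(y)^{2\lambda_j}\,dy\le\prod_j\big\|T_{s_j^2+\tau}\sqrt{g_j}\big\|_2^{2\lambda_j},$$
as required.

In general, condition on $S$. This multiplies $s_j^2+\tau$ by $S^2$ and leaves the $\lambda_j$ unchanged. Hölder's inequality with respect to $S$ completes the proof. $\square$

## 5. LARGE DEVIATIONS OF THE ESTIMATOR

### 5.1. A general bound

Let $\mathcal W_n$ be the set of functions on $\mathbb T\times\mathcal X$ of the form
$$w(y,\xi)=e^t\prod_{j=0}^dg_j\big(y-\eta(\theta_j,\xi)\big)^{\lambda_j}\qquad\text{with}\qquad\iint w\,dy\,d\mu\le1,$$
where $t\in\mathbb R$, $\theta_j\in\Theta$, $g_j\in\mathcal G_n$, $\lambda_j\ge0$ and $\sum\lambda_j=1$. Let $U$ have density $K$. In both settings, $J(\theta,g)=-n^{-1}\sum_i\mathbb E_U\log g(e_i(\theta)+hU)$. Therefore
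$$\Lambda(w):=t-\sum_j\lambda_jJ(\theta_j,g_j)+J(\bar\theta,f_n)=\frac1n\sum_{i=1}^n\mathbb E_U\log\frac{w(y_i+hU,\xi_i)}{f_n(\epsilon_i+hU)}. \tag{5.1}$$
The following lemma adapts the standard covering argument for likelihood ratios; see, e.g., [19].

**Lemma 5.1.** *For every $r>0$, $P^n_{\bar\theta,f}\{\sup_{w\in\mathcal W_n}\Lambda(w)\ge r\}\le e^{-nr+o(n)}$, uniformly in $\bar\theta\in\Theta$ and $f\in\mathcal F$.*

*Proof.* Modulo $L$, the variable $\epsilon+hU$ has density $f_n$ and is independent of $\xi$. For a fixed $w\in\mathcal W_n$, Jensen's inequality in (5.1) thus gives
$$\mathbb E\,e^{n\Lambda(w)}\le\Big(\mathbb E\,\frac{w(y+hU,\xi)}{f_n(\epsilon+hU)}\Big)^n=\Big(\iint w\,dy\,d\mu\Big)^n\le1. \tag{5.2}$$

Fix $\beta>0$ and put $M=L/(2h)$. For $g\in\mathcal G_n$, the function $\log(Lg)$ is $1/h$-Lipschitz and bounded by $M$ in absolute value. We use three partitions.

- $\Theta$ is split into $O(n^p)$ cells of diameter at most $1/n$.
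- $\mathcal G_n$ is split into $\exp\{O(M/\beta)\}$ cells, within which the logarithms differ uniformly by at most $\beta$. For this, round $\log(Lg)$ to multiples of $\beta/4$ on a regular grid of mesh at most $h\beta/4$. Each rounded value leaves at most five choices for the next.
- The simplex of weights is split into $O((M/\beta)^d)$ cells of $\ell^1$-diameter at most $\beta/M$.

By (2.1), this divides $\mathcal W_n$ into $e^{o(n)}$ classes according to the cells that contain the $\theta_j$, the $g_j$ and $\lambda$. On $\mathcal W_n$ we have $t\le M$. In each nonempty class, choose an element $w^*$ whose $t$ is within $\beta$ of the supremum over the class. Every $w$ in the class then satisfies
$$\log w(y,\xi)\le\log w^*(y,\xi)+3\beta+m_n(\xi).$$
Using (5.2) for each $w^*$, we bound the probability in the statement by
$$e^{o(n)}e^{-n(r-4\beta)}+\operatorname{Prob}\Big\{\frac1n\sum_im_n(\xi_i)>\beta\Big\}.$$
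The last term is at most $e^{-nr}(\mathbb Ee^{(r/\beta)m_n})^n=e^{-nr+o(n)}$, by (2.1). Since $\beta$ is arbitrary, the lemma follows. $\square$

Call $(R,a)$ *admissible* if it has the following property. Whenever $d+1$ pairs $(\theta_j,g_j)\in\Theta\times\mathcal G_n$ are such that the closed balls with centres $\kappa(\theta_j)$ and radii $a(g_j)$ have no common point, there are weights $\lambda_j\ge0$, summing to one, with
$$\mathbb E\int_{\mathbb T}\prod_jg_j\big(y-\eta(\theta_j,\xi)\big)^{\lambda_j}\,dy\le\exp\Big\{-\sum_j\lambda_jR(g_j)\Big\}. \tag{5.3}$$

**Lemma 5.2.** *Suppose that $(R,a)$ is admissible for each $n$, that $f\in\mathcal F$, and that $a(f_n)\le\delta$ for large $n$. Then the estimator defined by (1.5) satisfies $\mathcal E(\hat\kappa;f,\delta)\ge\liminf_nR(f_n)$.*

*Proof.* Suppose that $\|\hat\kappa-\kappa(\bar\theta)\|>\delta\ge a(f_n)$. The pair $(\bar\theta,f_n)$ then enters the infimum that defines $\Psi(\hat\kappa)$, so that
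$$\max_c\Psi(c)\le V:=J(\bar\theta,f_n)-R(f_n).$$
Consider the closed balls with centre $\kappa(\theta)$ and radius $a(g)$, for all pairs such that $J(\theta,g)-R(g)<V+1/n$. By (1.5), no point of the convex hull of $\kappa(\Theta)$ belongs to all of them. No point of $\mathbb R^d$ does either, since projection on the convex hull does not increase the distances to the centres.

By Helly's theorem, some $d+1$ of these balls have no common point. Take the weights given by (5.3), and $t=\sum\lambda_jR(g_j)$. The corresponding $w$ belongs to $\mathcal W_n$, and
$$\Lambda(w)=J(\bar\theta,f_n)-\sum_j\lambda_j\{J(\theta_j,g_j)-R(g_j)\}>R(f_n)-1/n .$$
Apply Lemma 5.1 with any positive $r<\liminf R(f_n)$. If the lower limit is zero there is nothing to prove. $\square$

### 5.2. Estimation of a scalar

**Theorem 5.3.** *Assume (S1) or (S2), $d=1$ and $0<2\delta<\operatorname{diam}\kappa(\Theta)$. Let $\hat\kappa$ be given by (1.5) with $R(g)=E^\circ_g(\delta)$ and $a\equiv\delta$. Then*
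$$E^\circ_f(\delta)\le\mathcal E(\hat\kappa;f,\delta)\le E_f(\delta)\qquad\text{for every }f\in\mathcal F.$$
*In particular, $\hat\kappa$ is blindly efficient at $\delta$ if $\chi_{\theta\theta'}\ge0$ for all $\theta,\theta'$.*

*Proof.* Two closed intervals of radius $\delta$ are disjoint exactly when $|\kappa(\theta_0)-\kappa(\theta_1)|>2\delta$. With weights $1/2$, the left-hand side of (5.3) is $\rho_{\theta_0\theta_1}(g_0,g_1)$. By (4.1) and the Cauchy–Schwarz inequality,
$$\rho_{\theta_0\theta_1}(g_0,g_1)\le\Big(\int|\chi_{\theta_0\theta_1}|\,d\nu_{g_0}\int|\chi_{\theta_0\theta_1}|\,d\nu_{g_1}\Big)^{1/2}\le e^{-\{R(g_0)+R(g_1)\}/2}.$$
So $(R,a)$ is admissible. Lemmas 5.2 and 4.3 give the lower bound, and Corollary 4.2 gives the upper one. $\square$

The sign condition cannot be avoided by using another estimator.

**Theorem 5.4.** *Let $\eta=\theta\xi$ and $\kappa(\theta)=\theta$, with $\Theta$ an interval of length $\ell>2\delta$, under (S1) or (S2). A blindly efficient estimator at $\delta$ exists if and only if $\chi(\omega)=\mathbb E\cos(\omega\xi)$ is nonnegative on $\mathbb R$.*

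*If $\chi$ takes a negative value, there are two smooth, positive, even densities $f$ and $g$, with finite Fisher information, such that every sequence of estimators satisfies $\mathcal E(\hat\kappa;f,\delta)<E_f(\delta)$ or $\mathcal E(\hat\kappa;g,\delta)<E_g(\delta)$.*

*Proof.* Sufficiency is Theorem 5.3. For the converse, choose $\omega_1>0$ with $\chi(2\delta\omega_1)<0$. For even densities, $\rho_{\theta\theta'}$ depends only on $u=|\theta-\theta'|$, and we write it $\rho_u$.

*Step 1: two densities that are closer to each other than to their own translates.* Let $\varphi_0^2$ be the $\mathcal N(0,\sigma^2)$ density, with $\varphi_0>0$. Let $\varphi_1$ be the function $\varphi_0(x)\{\cos(\omega_1x)-e^{-\sigma^2\omega_1^2/2}\}$, normalised in $L^2$. It is even and orthogonal to $\varphi_0$. Put
$$A_k(u)=\int\chi(u\omega)|\hat\varphi_k(\omega)|^2\,d\omega,\qquad k=0,1 .$$
These functions are continuous and bounded by one. As $\sigma\to\infty$, the measure $|\hat\varphi_1|^2d\omega$ concentrates at $\pm\omega_1$, so we can fix $\sigma$ such that $A_1(2\delta)<0$. Also $A_0(u)=\mathbb E\exp\{-u^2\xi^2/(8\sigma^2)\}$ is strictly decreasing for $u>0$, since $\xi$ is not almost surely zero.

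Choose $u_1\in(2\delta,\ell]$ such that $A_1<0$ on $[2\delta,u_1]$. Then choose $t>0$ such that $t^2\le A_0(2\delta)-A_0(u_1)$ and $t|\varphi_1|\le\varphi_0/2$. Define the even densities $F_\pm=(\varphi_0\pm t\varphi_1)^2/(1+t^2)$, and let $\alpha=A_0(2\delta)/(1+t^2)$. Treating $u\le u_1$ and $u>u_1$ separately, we get from (4.1)
$$\tfrac12\{\rho_u(F_+,F_+)+\rho_u(F_-,F_-)\}=\frac{A_0(u)+t^2A_1(u)}{1+t^2}\le\alpha,\qquad 2\delta\le u\le\ell. \tag{5.4}$$
On the other hand,
$$\rho_u(F_+,F_-)=\frac{A_0(u)-t^2A_1(u)}{1+t^2}$$
exceeds $\alpha$ at $u=2\delta$. By continuity we can fix $\theta,\theta'\in\Theta$ with $|\theta-\theta'|>2\delta$ and $\alpha':=\rho_{\theta\theta'}(F_+,F_-)>\alpha$.

*Step 2: making the two hypotheses play the same role.* For $s>0$, put
$$f(x)=\tfrac14\{F_+(x-s)+F_+(x+s)+F_-(x-3s)+F_-(x+3s)\},$$
and define $g$ by exchanging $F_+$ and $F_-$. Both are smooth, positive and even, with finite Fisher information.

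By subadditivity of the square root, the affinity of $f$ with itself is at most one quarter of the sum of the sixteen affinities between its components. The four diagonal terms contribute at most $\alpha$, by (5.4). Since $F_\pm\le\frac94\varphi_0^2$, each other term is at most
$$\tfrac94\,\mathbb E\exp\{-(2s-\ell|\xi|)_+^2/(8\sigma^2)\},$$
which tends to zero as $s\to\infty$. The same holds for $g$. So we can fix $s$ such that
$$\min\{E_f(\delta),E_g(\delta)\}>-\log\alpha'. \tag{5.5}$$

Let $Q_1$ be the geometric mean of $P_{\theta,F_+}$ and $P_{\theta',F_-}$, and let $Q_2$ be that of $P_{\theta,F_-}$ and $P_{\theta',F_+}$. Let $Q$ be the equal mixture of the translates in $y$ of $Q_1$ by $\pm s$ and of $Q_2$ by $\pm3s$. By joint convexity of the divergence,
$$D(Q\|P_{\theta,f})\le\tfrac12\{D(Q_1\|P_{\theta,F_+})+D(Q_2\|P_{\theta,F_-})\}.$$
The reflection $y\mapsto(\theta+\theta')\xi-y$ exchanges $P_{\theta,F}$ and $P_{\theta',F}$ for every even $F$, and hence exchanges $Q_1$ and $Q_2$. So $D(Q_2\|P_{\theta,F_-})=D(Q_1\|P_{\theta',F_-})$, and (4.2) gives $D(Q\|P_{\theta,f})\le-\log\alpha'$. In the same way $D(Q\|P_{\theta',g})\le-\log\alpha'$. Lemma 4.1 and (5.5) conclude the proof. $\square$

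**Remark 5.5.** For a fixed regular density the loss disappears as $\delta\to0$, whatever the sign of $\chi$. In the model of Theorem 5.4, suppose that $0<\mathbb E\xi^2<\infty$ and that the Fisher information $\mathcal I(f)=4\int\omega^2\nu_f(d\omega)$ is finite. By dominated convergence,
$$1-\int|\chi(u\omega)|\,\nu_f(d\omega)\sim\tfrac18u^2\,\mathcal I(f)\,\mathbb E\xi^2\qquad(u\to0),$$
and likewise without the absolute value. The integral stays away from one on compact subsets of $(0,\ell]$, because $|\chi|<1$ outside a countable set. Hence $E_f^\circ(\delta)$ and $E_f(\delta)$ are both equivalent to $\delta^2\mathcal I(f)\mathbb E\xi^2/2$, which is Bahadur's local bound [1].

**Remark 5.6.** For a centre of symmetry ($\xi\equiv1$), no estimator can secure a fixed fraction larger than $1/4$ of $E_f(\delta)$ for all even $f$. To see this, we may assume that $0,u\in\Theta$ with $u>2\delta$. Take $0<v<2\delta$, and let $k\ge0$ be bounded, even and $2u$-periodic, with mean one and support in $[-v/2,v/2]+2u\mathbb Z$. With $\phi_\sigma$ the $\mathcal N(0,\sigma^2)$ density, let
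$$f\propto\phi_\sigma k,\qquad g\propto\phi_\sigma\,k(\cdot+u),\qquad dQ/dy\propto\phi_\sigma(\cdot-u/2)\,k .$$
Expanding $k$ in Fourier series shows that, as $\sigma\to\infty$, the normalising constants equal $1$ and the mean of $Q$ equals $u/2$, up to exponentially small terms. So $D(Q\|P_{0,f})$ and $D(Q\|P_{u,g})$ are both equivalent to $u^2/(8\sigma^2)$.

The affinity of $f$, or of $g$, with its translate by $s$ vanishes for $v<s<2u-v$. By the Cauchy–Schwarz inequality it never exceeds $e^{-s^2/(8\sigma^2)}$, up to a factor exponentially close to one. So $E_f(\delta)$ and $E_g(\delta)$ are at least $(1+o(1))(2u-v)^2/(8\sigma^2)$. Apply Lemma 4.1 and let $v\to0$.

### 5.3. Estimation of the whole vector under Gaussian designs

We now assume (4.3), with $\Theta$ convex, $\kappa(\theta)=\theta$ and $\mathcal F$ the set of all densities. A nonsingular design covariance is reduced to the identity by a linear change of parameters.

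The following observation serves for both theorems. Suppose that finitely many closed balls, with centres $\theta_j$ and radii $a_j\in(0,\infty]$, have no common point. Discard those of infinite radius, and let $c$ minimise $\max_j\|\theta_j-c\|/a_j$. The minimum exceeds one, and $0$ is a convex combination of the gradients of the active terms. So, after discarding further indices, we may write
$$\theta_j=c+s_jv_j,\qquad \sum\alpha_jv_j=0,\qquad s_j/a_j\ \text{equal for all }j\text{ and larger than }1, \tag{5.6}$$
with unit vectors $v_j$ and $\alpha_j>0$. Discarded indices receive weight zero in (5.3).

**Theorem 5.7.** *Assume (4.3), with $\Theta$ convex and $0<2\delta<\operatorname{diam}\Theta$. Let $\hat\theta$ be given by (1.5) with $R(g)=B_g(\delta)$ and $a\equiv\delta$. Then, for every density $f$,*
$$\mathcal E(\hat\theta;f,\delta)=E_f(\delta)=-\log\mathbb E\int e^{-2S^2\delta^2\omega^2}\,\nu_f(d\omega),$$
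*and no estimator that uses $f$ has a larger exponent.*

*Proof.* In (5.6) all the $s_j$ equal some $s>\delta$, so that $\tau=s^2$ in Lemma 4.4. That lemma gives (5.3), since $B_{g_j}(s)\ge B_{g_j}(\delta)$. By Lemma 4.3, $B_{f_n}(\delta)\to B_f(\delta)$. Conclude with Lemma 5.2, Corollary 4.2 and (4.4). $\square$

We finally prescribe the exponent $r>0$, that is, a confidence level $1-e^{-nr+o(n)}$. Put
$$\delta_g(r)=\inf\{\delta:\ B_g(\delta)\ge r\}\in(0,\infty].$$
For a density $f$ on $\mathbb R$, this is the unique solution of $B_f(\delta)=r$. When $2\delta_f(r)<\operatorname{diam}\Theta$, Theorem 5.7 shows that it is the smallest radius at which the exponent $r$ can be reached with $f$ known. The radius now depends on the unknown density, and this changes the answer.

**Theorem 5.8.** *Assume (4.3), with $\Theta$ convex and not a single point, and let $r>0$.*

*(i) Let $\hat\theta$ be given by (1.5) with $R\equiv r$ and $a(g)=\sqrt2\,\delta_g(r)$. Then $\mathcal E(\hat\theta;f,\delta)\ge r$ for every density $f$ and every $\delta>\sqrt2\,\delta_f(r)$.*

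*(ii) Let $S=1$. Suppose that a sequence of estimators $\tilde\theta$ satisfies $\mathcal E(\tilde\theta;f,C\delta_f(r))\ge r$ for every density $f$, with some constant $C<\infty$. Then, for every density $g$ with $2\delta_g(r)<\operatorname{diam}\Theta$,*
$$\mathcal E(\tilde\theta;g,\delta)<r\qquad\text{whenever }\delta<\sqrt2\,\delta_g(r).$$
*In particular, $C\ge\sqrt2$.*

*Proof.* (i) In (5.6) we have $\sqrt{(s_j^2+\tau)/2}>s_j/\sqrt2>\delta_{g_j}(r)$. Lemma 4.4 therefore bounds the left-hand side of (5.3) by $e^{-r}$, and $(R,a)$ is admissible. Since $B_{f_n}\to B_f$ pointwise and $B_f$ is strictly increasing, $\delta_{f_n}(r)\to\delta_f(r)$. Apply Lemma 5.2.

(ii) Choose $s\in(\delta,\sqrt2\,\delta_g(r))$, and $\theta,\theta'\in\Theta$ with $\|\theta-\theta'\|=s$. Define a density $f_0$ by
$$\sqrt{f_0}=T_{s^2}\sqrt g\,\big/\,\|T_{s^2}\sqrt g\|_2 .$$
Then $\rho_{\theta\theta'}(f_0,g)=\|T_{s^2}\sqrt g\|_2=\exp\{-B_g(s/\sqrt2)/2\}$. Let $Q_0$ be the geometric mean of $P_{\theta,f_0}$ and $P_{\theta',g}$, and let $D_0$ and $D_1$ be its divergences from these two laws. By (4.2),
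$$D_0+D_1=B_g(s/\sqrt2)<r .$$
So $r-D_0$ and $r-D_1$ are positive and their sum exceeds $r$. We can therefore choose $\alpha,b\in(0,1)$, and then $b'\in(0,1-b)$, such that
$$D_0+\log\frac1\alpha<r,\qquad D_1+\log\frac1b<r,\qquad\big(\sqrt{\alpha b}+\sqrt{b'}\big)^2<e^{-r}. \tag{5.7}$$

We now modulate $f_0$ rapidly, so that it becomes very informative about $\theta$. Let $k$ be the $1$-periodic function equal to $\alpha/b$ on $[0,b)$, to $(1-\alpha)/b'$ on $[b,b+b')$, and to zero on $[b+b',1)$. It has mean one. Put
$$f^{(m)}(x)=f_0(x)k(mx)/N_m,$$
with $N_m$ the normalising constant. We repeatedly use Fejér's lemma: for $H$ integrable and $\psi$ bounded and $1$-periodic, $\int H(x)\psi(mx)\,dx\to\int H\cdot\int_0^1\psi$ as $m\to\infty$. In particular $N_m\to1$.

Fix $\delta'>0$ with $C\delta'+\delta<s$. By Fejér's lemma, $T_{2\delta'^2}\sqrt{f^{(m)}}$ converges pointwise to $\big(\int_0^1\sqrt k\big)\,T_{2\delta'^2}\sqrt{f_0}$. It is dominated by a constant multiple of $T_{2\delta'^2}\sqrt{f_0}\in L^2$. Hence
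$$\lim_me^{-B_{f^{(m)}}(\delta')}\le\Big(\int_0^1\sqrt k\Big)^2<e^{-r},$$
by (5.7). For large $m$ we thus have $\delta_{f^{(m)}}(r)<\delta'$, and the hypothesis on $\tilde\theta$ gives
$$\mathcal E(\tilde\theta;f^{(m)},C\delta')\ge r. \tag{5.8}$$

Let $Q_m$ be $Q_0$ conditioned on the event that $m(y-\theta^\top\xi)$ lies in $[0,b)$ modulo one. The $Q_0$-probability of this event tends to $b$, and on it the density of $P_{\theta,f^{(m)}}$ is $\alpha/(bN_m)$ times that of $P_{\theta,f_0}$. The log-likelihood ratios that define $D_0$ and $D_1$ are $Q_0$-integrable. Fejér's lemma, applied in the variable $x=y-\theta^\top\xi$ after integrating out $\xi$, gives
$$D(Q_m\|P_{\theta,f^{(m)}})\to D_0+\log\frac1\alpha,\qquad D(Q_m\|P_{\theta',g})\to D_1+\log\frac1b .$$
For large $m$ both divergences are smaller than $r$, by (5.7). Apply Lemma 4.1 with radii $C\delta'$ and $\delta$. Its first alternative contradicts (5.8), so $\mathcal E(\tilde\theta;g,\delta)<r$.

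Finally, rescaling produces densities $g$ with $\delta_g(r)$ arbitrarily small. For such a $g$, a constant $C<\sqrt2$ would contradict what has just been proved. $\square$

**Remark 5.9.** The factor $\sqrt2$ is not paid only at exceptional densities. An estimator whose radius is within some constant factor of the known-density radius for all $f$ pays it at every $g$ with $2\delta_g(r)<\operatorname{diam}\Theta$, normal densities included.

## 6. CONCLUSIONS AND OPEN QUESTIONS

With a random design of known distribution, blind efficiency can hold at the scale of large deviations, with no regularity of the error density. For one linear parameter, it holds exactly when the cosine transform of the design is nonnegative. This gives a criterion for choosing a design that the information matrix does not detect. Under Gaussian designs, ignorance of the density is free at a prescribed accuracy, in any fixed dimension, and costs a factor $\sqrt2$ at a prescribed confidence level.

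The estimators depend on $\mu$ and on $\delta$ or $r$, and we have given no practical algorithm for (1.5). We have not shown that the correction of the entropy is indispensable, and the theorems make no claim about the uncorrected minimiser of [13]. It remains to describe the best attainable exponents when $\chi$ changes sign, and to characterise the designs that allow blind efficiency for a vector parameter. Non-random designs also require a separate study, since at this scale they are not equivalent to random designs with the same frequencies.

## REFERENCES

[1] R. R. Bahadur. On the asymptotic efficiency of tests and estimates. *Sankhyā*, 22:229–252, 1960.

[2] K. Ball. Volumes of sections of cubes and related problems. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1376, pages 251–260. Springer, 1989.

[3] P. J. Bickel. On adaptive estimation. *Annals of Statistics*, 10:647–671, 1982.

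[4] H. J. Brascamp and E. H. Lieb. Best constants in Young's inequality, its converse, and its generalization to more than three functions. *Advances in Mathematics*, 20:151–173, 1976.

[5] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Math. Stat.*, 23:493–507, 1952.

[6] S. Compton and T. Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.

[7] S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730, 2025.

[8] I. Csiszár. Linear codes for sources and source networks: error exponents, universal coding. *IEEE Transactions on Information Theory*, 28:585–592, 1982.

[9] M. Feder and N. Merhav. Universal composite hypothesis testing: a competitive minimax approach. *IEEE Transactions on Information Theory*, 48:1504–1517, 2002.

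[10] S. Gupta, J. C. H. Lee and E. Price. Finite-sample symmetric mean estimation with Fisher information rate. In *Conference on Learning Theory*, 2023. arXiv:2306.16573.

[11] P. J. Huber. Robust confidence limits. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 10:269–278, 1968.

[12] A. D. M. Kester and W. C. M. Kallenberg. Large deviations of estimators. *Annals of Statistics*, 14:648–664, 1986.

[13] L. Pronzato and E. Thierry. A minimum-entropy estimator for regression problems with unknown distribution of observation errors. Preprint, Laboratoire I3S, 2000.

[14] A. Puhalskii and V. Spokoiny. On large-deviation efficiency in statistical inference. *Bernoulli*, 4:203–272, 1998.

[15] G. L. Sievers. Estimates of location: a large deviation comparison. *Annals of Statistics*, 6:610–618, 1978.

[16] C. Stein. Efficient nonparametric testing and estimation. In *Proc. Third Berkeley Symp. Math. Statist. Probab.*, volume 1, pages 187–195, 1956.

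[17] C. J. Stone. Adaptive maximum likelihood estimators of a location parameter. *Annals of Statistics*, 3:267–284, 1975.

[18] E. Wolsztynski, E. Thierry and L. Pronzato. Minimum-entropy estimation in semi-parametric models. *Signal Processing*, 85:937–949, 2005.

[19] W. H. Wong and X. Shen. Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Annals of Statistics*, 23:339–362, 1995.
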